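# THE EXACT ERROR RATE OF PENALISED LIKELIHOOD FOR LOCATING THE NON ZERO COMPONENTS OF A GAUSSIAN VECTOR, IN LARGE DIMENSION OR AT SMALL LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non zero means of a Gaussian vector of length $n$ with unknown variance are selected by penalised likelihood, among sets of size at most $n/2$. For an arbitrary penalty, we show that the largest probability of selecting a zero component, or a wrong sign, equals its maximum $\alpha^*$ over the configurations in which every mean is zero or infinite. This identity is proved for every $n$ when $\alpha^*\le\alpha_0$, and for every $\alpha^*\le1/4$ when $n\ge n_0$. The constants $\alpha_0$ and $n_0$ are absolute but are not computed. For $n\ge n_0$, it determines the minimal penalty for a level $\alpha\le1/4$ up to a factor $1+1/n$ on the thresholds. At such a level, held fixed as $n\to\infty$, the global minimiser recovers $k$ components at the known-variance threshold up to $k\approx1.17\,n/\log n$, and no valid penalty goes further. The right-most local minimiser obeys the same identity and reaches that threshold for all $k\le n/2$.

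**Mathematics Subject Classification.** 62J15, 62F07, 62K15.

**Keywords and phrases.** Penalised likelihood, unknown variance, familywise error rate, least favourable configuration, minimal penalty.

## Introduction

We observe

$$\mathbf X=\mathbf m+\tau\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),$$

where neither $\mathbf m\in\mathbb R^n$ nor $\tau>0$ is known. There is no replication. To estimate $J_0=\{i:m_i\ne0\}$, Huet [7] minimises

$$\operatorname{crit}(J)=\frac n2\log\Big(\frac1n\sum_{i\notin J}X_i^2\Big)+\operatorname{pen}(|J|)\tag{1}$$

over the sets with $|J|\le k_n$. She bounds the Kullback and quadratic risks of the resulting estimator.

Her stated aim is to find the number and the positions of the zero components. A risk bound does not tell whether a selected component is really non zero. We therefore study the largest probability, over all $(\mathbf m,\tau)$, that the selected set $\widehat J$ contains a zero component.

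With a known variance and monotone thresholds, this question is easy. Increasing a non zero mean can only bring in more zero components, so infinite means are least favourable (see [10]). For criterion (1), no such monotonicity holds. A small non zero component may lower the residual mean square, a moderate one inflates it, and a large one may enter the model together with a zero component that would not have entered alone.

Theorem 2.1 shows that infinite means are nevertheless exactly least favourable. It assumes that $k_n\le n/2$, and that either the error rate is below an absolute constant, or it is at most $1/4$ and $n$ exceeds an absolute constant. Nothing is assumed on the shape of the penalty or on $\mathbf m$. Corollary 2.2 deduces which penalties have a given level. Theorem 2.3 gives the asymptotic signal size at which they recover $J_0$.

## 1. The method

Throughout, $1\le k_n\le n/2$ and $\nu=n-k_n$. For a real-valued penalty, put

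$$1+c_j=\exp\Big\{\frac2n\big[\operatorname{pen}(n-j+1)-\operatorname{pen}(n-j)\big]\Big\}\quad(\nu<j\le n),\qquad \kappa_l=\prod_{j=\nu+1}^l(1+c_j).$$

Given a sample of $d$ positive numbers, write $y_1<\dots<y_d$ for its ordered values and $s_l=y_1+\dots+y_l$. Ties have probability zero and are ignored. For $\nu\le d\le n$ we consider two rules:

$$\widehat l_{\rm gl}=\arg\min_{\nu\le l\le d}\frac{s_l}{\kappa_l},\qquad 
\widehat l_{\rm loc}=\min\{l\ge\nu:\ l=d\ \text{ or }\ y_{l+1}>c_{l+1}s_l\}.$$

A rule *retains* the $\widehat l$ smallest values and *selects* the others. Applied to $X_1^2,\dots,X_n^2$, the first rule selects the global minimiser $\widehat J_{\rm gl}$ of (1). The second selects the right-most local minimiser $\widehat J_{\rm loc}$, which is the threshold version of the criterion discussed in [7, Sect. 3.2]. We write $\widehat J$ for either one.

Both rules have the following properties, which are immediate from the definitions.

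- **(P1)** If $\widehat l<d$, every selected value exceeds $c_{\widehat l+1}s_{\widehat l}$.
- **(P2)** If $d>\nu$ and $y_d>c_ds_{d-1}$, then $\widehat l<d$.
- **(P3)** If the retained set is a proper subset of a subsample $I$, then the rule applied to $I$ alone selects something.

For $\nu<d\le n$, let $\alpha_d$ be the probability that the rule selects something from $d$ independent $\chi^2_1$ variables. Put $\alpha_d=0$ for $d\le\nu$, and

$$\alpha^*=\max_{\nu<d\le n}\alpha_d .$$

Suppose that $d>\nu$ means are zero and that the others tend to infinity. With probability tending to one, the latter are selected and the rule acts on the former as if they were alone. Hence

$$\sup_{\mathbf m,\tau}\operatorname{pr}(\widehat J\not\subset J_0)\ge\alpha^*.\tag{2}$$

Finally, let $a_j=a_j(\alpha)$ be the critical value of Cochran's test [5]. It is defined by $\operatorname{pr}(y_j>a_js_{j-1})=\alpha$ for $j$ independent $\chi_1^2$ variables.

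## 2. Theorems

### 2.1. Control of the selection error

**Theorem 2.1.** *There are absolute constants $n_0$ and $\alpha_0>0$ with the following property. Let $1\le k_n\le n/2$, let the penalty be arbitrary, and let $\widehat J$ be $\widehat J_{\rm gl}$ or $\widehat J_{\rm loc}$. Assume that*

$$\alpha^*\le\alpha_0,\qquad\text{or that}\qquad n\ge n_0\ \text{ and }\ \alpha^*\le1/4 .$$

*Then*

$$\sup_{\mathbf m,\tau}\operatorname{pr}\big(\widehat J\not\subset J_0\big)=\sup_{\mathbf m,\tau}\operatorname{pr}\big(m_iX_i\le0\text{ for some }i\in\widehat J\big)=\alpha^* .$$

We make three comments.

1. There is no remainder term. A supremum over $\mathbb R^n\times(0,\infty)$ is reduced to $k_n$ probabilities that involve noise only.
2. The supremum includes the vectors with more than $k_n$ non zero components. The guarantee does not rest on sparsity.
3. Protection against wrong signs costs nothing.

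**Corollary 2.2.** *Let $n\ge n_0$, $1\le k_n\le n/2$ and $0<\alpha\le1/4$. For either rule, let $E=\sup_{\mathbf m,\tau}\operatorname{pr}(\widehat J\not\subset J_0)$.*

1. *If $E\le\alpha$, then $c_j\ge a_j$ for all $\nu<j\le n$.*
2. *If $c_j\ge(1+1/n)a_j$ for all these $j$, then $E\le\alpha$.*
3. *There is a penalty with $\alpha_d=\alpha$ for all $\nu<d\le n$. It satisfies $E=\alpha$ and $a_j\le c_j\le(1+1/n)a_j$.*

For fixed $\alpha$, Lemma 7.2 gives $a_j\sim2\log n/j$, uniformly in $j>\nu$. The minimal penalty is thus

$$\operatorname{pen}(k)-\operatorname{pen}(0)\sim n\log n\,\log\frac n{n-k}.$$

### 2.2. Recovery of the non zero components

For $1\le k\le n/2$ and $d=n-k$, let

$$\mu_0=\sqrt{2\log n}+\sqrt{2\log k},\qquad \mu_1(b)^2=\frac dk\Big\{\Big(\frac nd\Big)^{b\log n}-1\Big\}.$$

To first order, $\mu_0$ is the minimax threshold for exact recovery when $\tau$ and $k$ are known [4].

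**Theorem 2.3.** *Fix $0<\alpha\le1/4$ and $0<\gamma<1$. Let $n\to\infty$, $k_n=\lfloor n/2\rfloor$, and $|J_0|=k\in[1,k_n]$.*

1. *Take the penalty of Corollary 2.2(3), and suppose that $|m_i|\ge\mu\tau$ on $J_0$. If $\mu\ge(1+\gamma)\mu_0$, then $\operatorname{pr}(\widehat J_{\rm loc}=J_0)\ge1-\alpha-o(1)$. If moreover $\mu\ge\mu_1(2+\gamma)$, the same holds for $\widehat J_{\rm gl}$.*
2. *Take any penalty with $E\le\alpha$, and suppose that $m_i=\mu\tau>0$ on $J_0$. If $\mu\le(1-\gamma)\mu_0$, then $\operatorname{pr}(\widehat J=J_0)\to0$ for either rule. If $\mu\le\mu_1(2-\gamma)$, then $\operatorname{pr}(\widehat J_{\rm gl}=J_0)\to0$.*

When $2k\log n/n\to x\in(0,\infty)$, we have $\mu_1(2)^2/\mu_0^2\to(e^x-1)/(4x)$. This limit crosses one at $x^*\approx2.337$. So the global minimiser reaches the known-variance threshold up to $k\sim x^*n/(2\log n)$, and no valid penalty does so for larger $k$.

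When $k/n\to\delta>0$, the global minimiser needs signals of size $n^{-\log(1-\delta)+o(1)}\tau$. The local minimiser needs only $(1+o(1))\sqrt{8\log n}\,\tau$.

## 3. Comparison with other criteria

### 3.1. Penalised criteria

Birgé and Massart [2, 3] study sufficient and minimal penalties for the quadratic risk when $\tau$ is known. Huet [7] and Baraud, Giraud and Huet [1] obtain risk bounds when it is unknown. Verzelen [12] finds a breakdown of adaptation to the variance in sparse regression once $k\log(p/k)$ exceeds the sample size. The transition of Theorem 2.3 also occurs when the complexity of the model is of order $n$, but it comes from global minimisation: the local minimiser escapes it.

Corollary 2.2 settles the large $n$ behaviour of the criteria compared in [7].

- The SIC penalty $\frac12k\log n$ gives $c_j\sim\log n/n$, so $E>1/4$.
- The AMDL penalty $\frac32k\log n$ gives $c_j\sim3\log n/n$. So $E\to0$ if $\limsup k_n/n<1/3$, and $E>1/4$ if $\liminf k_n/n>1/3$.
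- The penalty of [7], designed for the risk, has bounded increments when $k$ is of order $n$. With $k_n=\lfloor n/2\rfloor$ it gives $E>1/4$.

### 3.2. Threshold estimators and stepwise tests

For unreplicated factorial designs, Voss [13] and Voss and Wang [15] control the familywise error with step-down tests whose critical values are computed from all $n$ effects at each step. Voss [14] reviews the limited results available for sharper critical values.

The rule $\widehat J_{\rm loc}$ with $\alpha_d\equiv\alpha$ is the step-up test with sequential scaling of Langsrud and Næs [8] and Venter and Steel [11]. Wu and Wang [16] use modified critical values to control the probability that $|\widehat J_{\rm loc}|>|J_0|$. That event concerns the number of components only. In its range, Theorem 2.1 controls their positions and signs, with the original critical values. Our Lemma 4.3 uses the conditioning argument of [16].

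The sequential tests of Fithian *et al.* [6] address another error: a step counts as wrong only if the current model already contains every non zero component.

### 3.3. Practical issues

For the global rule, the exact calibration is recursive. Starting from $\kappa_\nu=1$, take for $\kappa_d$ the upper $\alpha$-quantile of $s_d/\min_{\nu\le l<d}(s_l/\kappa_l)$ under pure noise.

A closed form is also available. If $t_j$ is the $1-\alpha/(2j)$ quantile of Student's law with $j-1$ degrees of freedom, then $a_j\le t_j^2/(j-1)$. Corollary 2.2(2) therefore applies to $c_j=(1+1/n)t_j^2/(j-1)$.

We have not evaluated $n_0$ and $\alpha_0$. The theorem does not certify a particular pair such as $n=15$, $\alpha=0.05$. We do not know whether the identity holds for all $n$, all levels and all $k_n$.

## 4. Proof of Theorem 2.1

**Proposition 4.1.** *Let $N_1,\dots,N_n\ge0$ be integers, let $Y_i\sim\chi^2_{1+2N_i}$ be independent, and let $I=\{i:N_i=0\}$. Apply the rule to $(Y_i)$. Under the assumptions of Theorem 2.1, the event $\mathcal F=\{\widehat J\cap I\neq\emptyset\}$ has probability at most $\alpha^*$.*

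The theorem follows from the proposition. Put $Y_i=X_i^2/\tau^2$ and $\lambda_i=|m_i|/\tau$. The law of $Y_i$ is that of $\chi^2_{1+2N_i}$, where $N_i$ is Poisson with mean $\lambda_i^2/2$. For $\lambda_i>0$,

$$\operatorname{pr}(m_iX_i\le0\mid Y_i)=\frac{e^{-\lambda_i\sqrt{Y_i}}}{2\cosh(\lambda_i\sqrt{Y_i})}\le\frac1{\cosh(\lambda_i\sqrt{Y_i})}=\operatorname{pr}(N_i=0\mid Y_i).$$

For $\lambda_i=0$ we have $N_i=0$. We can thus construct independent pairs $(X_i,N_i)$ such that $m_iX_i\le0$ implies $N_i=0$. Conditioning on the $N_i$ bounds both suprema by $\alpha^*$, and (2) gives equality.

In the rest of this section we use the following notation:

- $\alpha=\alpha^*$, $d=|I|\ge1$ and $M=\max_{i\in I}Y_i$;
- $\widehat L$ is the retained set;
- $\mathcal D$ is the event that the rule applied to $(Y_i)_{i\in I}$ selects something, with $\mathcal D=\emptyset$ if $d\le\nu$.

By (P2), $c_j\ge a_j$ for all $j>\nu$. Moreover,

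$$\operatorname{pr}(\mathcal F)=\alpha_d+\operatorname{pr}(\mathcal F\setminus\mathcal D)-\operatorname{pr}(\mathcal D\setminus\mathcal F).\tag{3}$$

The last two terms are the errors created and the errors prevented by the non zero components. The case $d=n$ is trivial, so we assume $d<n$.

### 4.1. Proof of Proposition 4.1 for large $n$

Here, and in Sections 4.3, 4.4 and 7, $n$ exceeds an absolute constant. The symbols $o,O,\lesssim,\asymp$ are uniform in everything else, including $\alpha\in(0,1/4]$. Put

$$\Lambda=\log(n/\alpha),\qquad\theta=\min(\Lambda,n),\qquad x_j=\frac{a_j}{1+a_j},\qquad a_j^+=(1+1/n)a_j .$$

The *shares* of a sample are its values divided by their sum. For $j$ independent $\chi_1^2$ variables, the shares are independent of the sum. We denote by $f_j$ and $p_j$ the density and the tail function of one share, and by $H_j$ the tail function of the largest share. Thus $H_j(x_j)=\alpha$.

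Lemma 7.2 provides $\beta=A_0/\Lambda$, with $A_0$ absolute, such that for indices in $[n/4,n]$,

$$x_j\asymp\frac\theta n,\qquad\frac1{a_{j+1}}-\frac1{a_j}\le\beta,\qquad\frac1{a_j}\le\frac{\beta n}2.\tag{4}$$

Let $\overline F$ be the tail function of $\chi^2_1$, and define $z$ by $\overline F(z)=3/(4n)$. Then $z\sim2\log n$. Since $\overline F(y)\le e^{-y/2}$,

$$\operatorname{pr}\{M>z/(2\beta)\}\le n\exp\{-z\Lambda/(4A_0)\}=o(\alpha/n).\tag{5}$$

We say that a sample of size $j$ has a *break at $l$* if $n/4\le l<j$ and $y_{l+1}>a_{l+1}s_l$. The next two lemmas are proved in Sections 4.3 and 4.4.

**Lemma 4.2.** *For $j$ independent $\chi^2_1$ variables, $n/4\le j\le n$,*

$$\operatorname{pr}\big(\text{a break at some }l\le j-2,\text{ and }y_j\le a_j^+s_{j-1}\big)=o(\alpha/n).\tag{6}$$

*Consequently the probability of a break is at most $\alpha+o(\alpha/n)$, and*

$$\operatorname{pr}\big(\text{a break at some }l\le j-2,\text{ or }y_j>a_j^+s_{j-1}\big)\le\alpha\Big(1-\frac1{2n}\Big).\tag{7}$$

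**Lemma 4.3.** *Consider at most $n$ independent variables, each either $\chi_1^2$ or a $\chi^2$ variable conditioned to be at most $z$. The probability of a break at some $l\ge n/2$ with $y_{l+1}\le z$ is $o(\alpha/n)$.*

We also need to know that retaining large components raises the threshold.

**Lemma 4.4.** *Let $B\supset I$, $\zeta=\min_{i\notin B}Y_i$, $l=|\widehat L\cap B|$ and $h=|\widehat L\setminus B|$. Suppose that $\mathcal F$ occurs, that $h\ge1$ and that $M\le\zeta/(2\beta)$. Then $l\ge n/4$, and the sample $(Y_i)_{i\in B}$ satisfies*

$$(1-2/n)\,y_{l+1}>a_{l+1}s_l .$$

*Proof.* An element of $I$ is selected, so $y_{l+1}\le M$. By (P1),

$$y_{l+1}/a_{l+h+1}>s_l+h\zeta\ge s_l+2h\beta y_{l+1}.$$

If $l<n/4$, then $h>n/4$, which contradicts the last bound in (4). So $l\ge n/4$, and (4) gives $1/a_{l+h+1}\le1/a_{l+1}+h\beta$. It follows that

$$s_l<y_{l+1}(1/a_{l+1}-\beta)\le y_{l+1}(1-2/n)/a_{l+1}.\qquad\square$$

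Condition on the set $K=\{i\notin I:Y_i\le z\}$. Take $B=I\cup K$, and define $\zeta,l,h$ as in Lemma 4.4. Note that $\zeta>z$.

**First step: $k=|K|\ge1$.** Let $j=d+k$. Suppose that $\mathcal F$ occurs and that $M\le z/(2\beta)$, and let $R=B\setminus\widehat L$.

If $\min_RY_i\le z$, then $\widehat L\subset B$. By (P1), the event of Lemma 4.3 occurs for the sample $B$.

Otherwise $R\subset I$. We use (P1) if $h=0$ and Lemma 4.4 if $h\ge1$. In both cases the following event $\mathcal C$ occurs: some non-empty $R\subset I$ with $j-|R|\ge n/4$ satisfies

$$\min_{i\in R}Y_i>\max\Big(z,\ a_{j-|R|+1}\sum_{i\in B\setminus R}Y_i\Big).$$

This event is decreasing in $(Y_i)_{i\in K}$. By the likelihood ratio order, its probability can only increase if these variables are replaced by $\chi^2_1$ variables conditioned to be at most $z$.

For $j$ independent $\chi^2_1$ variables, the conditioning event has probability at least $1-3k/(4n)$. Together with $\mathcal C$, it implies that there is a break and that the largest value is indexed by $I$. Exchangeability, Lemma 4.2 and $d/j\le1-k/n$ give

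$$\operatorname{pr}(\mathcal C\mid K)\le\frac{1-k/n}{1-3k/(4n)}\{\alpha+o(\alpha/n)\}\le\alpha\Big(1-\frac1{4n}\Big)+o(\alpha/n).$$

With (5) and Lemma 4.3, we get $\operatorname{pr}(\mathcal F\mid K)\le\alpha$.

In the remaining steps $K=\emptyset$, so $B=I$. We also condition on $(Y_i)_{i\notin I}$. The symbols $y_l$ and $s_l$ now refer to the sample $I$.

**Second step: $d\le\nu$, or $d>\nu$ and $c_d>a_d^+$.** Suppose that $\mathcal F$ occurs and that $M\le z/(2\beta)$. By (P1) or Lemma 4.4, the sample $I$ has a break at $l$. If $l=d-1$, then in addition $y_d>a_d^+s_{d-1}$. Inequalities (5) and (7) bound the probability of $\mathcal F$ by $\alpha$.

**Third step: $d>\nu$ and $a_d\le c_d\le a_d^+$.** We compare the last two terms of (3). Put

$$S=\sum_{i\in I}Y_i,\qquad g=\frac{c_d}{1+c_d}\asymp\frac\theta n,\qquad\rho=\frac\zeta S,$$

and condition on $S$. On $\mathcal F\setminus\mathcal D$, (P3) gives $h\ge1$ and (P2) gives $M\le gS$. So every selected element of $I$ has its share in $(\rho,g]$. In particular $\mathcal F\setminus\mathcal D$ is impossible if $\rho\ge g$.

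Assume now that $4\beta g\le\rho<g$, and let

$$\eta=\min\{1/n,\ (g-\rho)/g^2\}.$$

*Errors prevented.* For $i\in I$, let $q_i=Y_i/(S-Y_i)$. Let $\mathcal E_i$ be the event that $c_d<q_i\le c_d(1+\eta)$ and that the sample $I\setminus\{i\}$ has no break.

On $\mathcal E_i$, the largest share of $I\setminus\{i\}$ is at most $x_{d-1}$. By (4), $x_{d-1}\le a_d<q_i$, so $Y_i=M$. The events $\mathcal E_i$ are therefore disjoint. By (P2), they are contained in $\mathcal D$.

We claim that they are disjoint from $\mathcal F$. On $\mathcal E_i$ we have $M\le2gS\le\zeta/(2\beta)$. If $\mathcal F$ also occurred, the sample $I$ would have a break at $l$, by (P1) or Lemma 4.4, and necessarily $l=d-1$. There are two cases.

- If $h\ge1$, Lemma 4.4 gives $q_i>a_d/(1-2/n)\ge a_d(1+1/n)^2\ge c_d(1+\eta)$.
- If $h=0$, the value $\zeta$ is selected, and (P1) gives $\rho>c_d/(1+q_i)\ge g/(1+g\eta)\ge g-g^2\eta\ge\rho$.

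Both are contradictions, which proves the claim.

The two conditions defining $\mathcal E_i$ are independent, and the second has probability at least $1/2$ by Lemma 4.2. Lemmas 7.1(a) and 7.2(a) give $p_d(g)\ge(1+1/n)^{-d}p_d(x_d)\ge\alpha/(ed)$. Using Lemma 7.1(a) again, and $dg\eta\le1$,

$$\operatorname{pr}(\mathcal D\setminus\mathcal F\mid S)\ge\frac d2\,p_d(g)\big\{1-(1+g\eta)^{-(d-1)/2}\big\}\gtrsim\alpha ng\eta.\tag{8}$$

*Errors created.* On $\mathcal F\setminus\mathcal D$, Lemma 4.4 applies. Since $y_d\le c_ds_{d-1}\le a_d^+s_{d-1}$, it gives a break at $l\le d-2$. By (6), $\operatorname{pr}(\mathcal F\setminus\mathcal D\mid S)=o(\alpha/n)$. This is negligible compared with (8) if $ng\eta\ge1/n$.

If $ng\eta<1/n$, then $g-\rho=g^2\eta\le n^{-2}$. As $l\le d-2$, two shares lie in $(\rho,g]$, which requires $\rho<1/2$. Lemmas 7.1(a) and 7.2(a) then give $p_d(\rho)\lesssim\alpha/n$ and $f_d(\rho)\lesssim\alpha$. Conditioning on one of the two shares and using Lemma 7.1(b,c), we obtain

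$$\operatorname{pr}(\mathcal F\setminus\mathcal D\mid S)\le d(g-\rho)f_d(\rho)\,H_{d-1}\Big(\frac\rho{1-\rho}\Big)\le d^2(g-\rho)f_d(\rho)p_d(\rho)\lesssim(\alpha g)\,\alpha ng\eta .$$

Here $\alpha g\lesssim\alpha\Lambda/n=o(1)$. We have shown that

$$\operatorname{pr}(\mathcal F\setminus\mathcal D\mid S)\le\tfrac12\operatorname{pr}(\mathcal D\setminus\mathcal F\mid S)\qquad\text{whenever }\rho\ge4\beta g.\tag{9}$$

*Very large values of $S$.* Let $T=\zeta/(8\beta g)$, so that $\rho<4\beta g$ means $S>2T$. We have $T\gtrsim z\max(n,\Lambda)$. On $[T,\infty)$, the logarithmic derivative of the $\chi^2_d$ density is therefore at most $-1/4$. Hence

$$\operatorname{pr}(S>2T)\le2e^{-T/4}\operatorname{pr}(T\le S\le2T)=o(\alpha/n)\operatorname{pr}(T\le S\le2T).$$

For $S\in[T,2T]$ we have $\eta=1/n$, so the bound (8) is $\gtrsim\alpha/n$. It follows that $\operatorname{pr}(S>2T)\le\frac12\operatorname{pr}(\mathcal D\setminus\mathcal F)$.

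Combined with (9), this gives $\operatorname{pr}(\mathcal F\setminus\mathcal D)\le\operatorname{pr}(\mathcal D\setminus\mathcal F)$. By (3), $\operatorname{pr}(\mathcal F)\le\alpha$. The proposition is proved for $n\ge n_0$ and $\alpha\le1/4$.

### 4.2. Proof of Proposition 4.1 for bounded $n$

It suffices to prove the bound for each $n<n_0$ when $\alpha$ is smaller than some $\alpha_0(n)$. We then take for $\alpha_0$ the minimum of these numbers and $1/4$. In this subsection, implicit constants depend on $n$ only.

By (P2), $\operatorname{pr}(\chi_1^2>c_{l+1}\chi^2_l)\le\alpha$ for $\nu\le l<n$. Thus $c_*=\min_jc_j\to\infty$ as $\alpha\to0$, uniformly in the penalty, and $c_{l+1}^{-l/2}\lesssim\alpha$. Let $N=\min_{i\notin I}N_i\ge1$, attained at $i_0$.

*Errors created.* On $\mathcal F\setminus\mathcal D$, the set $\widehat L$ is not contained in $I$. We take a union bound over its possible values $L$, with $l=|L|$, and over the selected index in $I$. By (P1) and $\overline F(y)\le e^{-y/2}$,

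$$\operatorname{pr}(\mathcal F\setminus\mathcal D)\le n\sum_L(1+c_{l+1})^{-l/2-\sum_{i\in L}N_i}\lesssim\alpha\,c_*^{-N}.\tag{10}$$

If $\alpha_d\le\alpha/2$, (3) concludes the proof. Assume $\alpha_d>\alpha/2$.

*Errors prevented.* We first find $l\in[\nu,d-1]$ with $c_{l+1}^{-l/2}\gtrsim\alpha$, where $l=d-1$ for the global rule. For the local rule, this follows from $\alpha_d\lesssim\sum_lc_{l+1}^{-l/2}$. For the global rule, $\alpha_d\lesssim\sum_l(\kappa_l/\kappa_d)^{l/2}$, and the terms with $l\le d-2$ are $\lesssim\alpha c_*^{-1/2}=o(\alpha)$.

Consider the event on which:

- $l$ given variables of $I$ lie in $[4N/(lc_{l+1}),\,5N/(lc_{l+1})]$;
- the other variables of $I$ lie in $[6N,7N]$;
- $Y_{i_0}\in[N,3N]$, and the remaining variables are at least $N$.

Its probability is $\gtrsim c_{l+1}^{-l/2}e^{-4nN}\gtrsim\alpha e^{-4nN}$. On this event $c_{l+1}s_l\in[4N,5N]$, so $\mathcal D$ occurs.

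For $c_*>7$, (P1) shows that $\mathcal F$ does not occur. Indeed, $|\widehat L|<l$ is impossible because the $l$ smallest values are within a factor $5/4$ of each other. Next, $|\widehat L|=l$ is impossible because $Y_{i_0}\le3N$. Finally, if $|\widehat L|>l$, every selected value exceeds $c_*N>M$.

Thus $\operatorname{pr}(\mathcal D\setminus\mathcal F)\gtrsim\alpha e^{-4nN}$. For $c_*$ large enough, this exceeds (10) for all $N\ge1$, and (3) concludes the proof. $\square$

### 4.3. Proof of Lemma 4.2

The last two assertions follow from (6), the definition of $a_j$ and Lemma 7.2(b). We prove (6).

Let $r=j-l\ge2$. The function $\overline F$ is log-convex, so $\overline F(y)^r\le\overline F(ry)$. By Lemmas 7.1(a) and 7.2(a),

$$\operatorname{pr}(\text{break at }l)\le\binom nr\operatorname{pr}(\chi^2_1>ra_{l+1}\chi^2_l)\le\frac{5\alpha}n\binom nr\{1+(r-1)x_{l+1}\}^{-l/2}.$$

The last factor is at most $(1+t_r)^{-n/8}$, where $t_r=A_1r\theta/n$ and $A_1>0$ is absolute. Fix a small absolute constant $t_0\in(0,1)$, to be chosen below.

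If $t_r\ge e^8$, then $\binom nr(1+t_r)^{-n/8}\le(2/e)^n$. If $t_0\le t_r<e^8$, then $r=O(n/\log n)$ and $\binom nr=e^{o(n)}$. So the terms with $t_r\ge t_0$ sum to $o(\alpha/n)$.

For $t_r<t_0$, we have $(1+t_r)^{-n/8}\le e^{-A_1r\theta/16}$. If $\theta\ge(32/A_1)\log n$, this is at most $n^{-2r}$, and (6) follows.

It remains to treat $t_r<t_0$ when $\theta=\Lambda\asymp\log n$. Suppose that there is a break at $l$ and that $y_j\le a_j^+s_{j-1}$. All shares are then at most $(1+1/n)x_j$. The $r$ largest exceed $a_{l+1}(1-2rx_j)$, and Lemma 7.2(b) gives $a_{l+1}\ge x_j-64r/n^2$. So $r$ shares lie within $O(r\theta^2/n^2)$ of $x_j$.

The event $\{j\le s_j\le j+1\}$ is independent of the shares and has probability $\gtrsim n^{-1/2}$. On the intersection of the two events, $r$ of the variables lie within $w_r=A_2r\theta^2/n$ of $jx_j$, with $A_2$ absolute. Choose $t_0$ so that $t_r<t_0$ implies $w_r\le\frac14\log n$ and $2rx_j<1$.

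By Lemma 7.2(a), $jx_j=2\Lambda-\log\theta+O(1)$. The $\chi^2_1$ density is therefore $O(n^{1/8}\alpha/n)$ on this interval. Using $\binom nr\le(en/r)^r$, we bound the total contribution of these values of $r$ by

$$O(\sqrt n)\sum_{r\ge2}\big\{O(\alpha\theta^2n^{-7/8})\big\}^r=O(\alpha^2\theta^4n^{-5/4})=o(\alpha/n).\qquad\square$$

### 4.4. Proof of Lemma 4.3

Fix $l\ge n/2$ and write $a=a_{l+1}$. Condition on $y_{l+1}=y\le z$ and on the indices of the $l$ smallest variables. After division by $y$, these variables are independent, with densities proportional to $v^{q/2-1}e^{-yv/2}$ on $[0,1]$, where $q\ge1$. Each is stochastically larger than the variable obtained for $q=1$ and $y=z$. The conditional probability of a break at $l$ is thus at most

$$\operatorname{pr}(a\chi^2_l\le z)\big/\{1-\overline F(z)\}^l\le4\operatorname{pr}(a\chi_l^2\le z).$$

Let $z'=z+0.1$, so that $\overline F(z')\ge0.7/n$ for large $n$. Since $\mathrm E\,\overline F(a\chi^2_l)=p_{l+1}(x_{l+1})\le2.32\,\alpha/n$, Markov's inequality gives

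$$\operatorname{pr}(a\chi^2_l\le z')\le3.32\,\alpha\le0.83 .$$

By the central limit theorem, $\operatorname{pr}(\chi_l^2\le l+2\sqrt l)>0.83$. Hence $z'/a\le l+2\sqrt l$.

The variable $\log\chi^2_l$ has a log-concave density. So the ratio $\operatorname{pr}(\chi^2_l\le vz/z')/\operatorname{pr}(\chi^2_l\le v)$ is non-decreasing in $v$, and

$$\operatorname{pr}(a\chi^2_l\le z)\le4\alpha\operatorname{pr}\{\chi^2_l\le(l+2\sqrt l)z/z'\}\le4\alpha\exp(-A_3n/\log^2n),$$

with $A_3>0$ absolute. The last step uses $\operatorname{pr}(\chi^2_l\le l-2\sqrt{lx})\le e^{-x}$ for $x>0$ [9, Lem. 1]. Summing over $l$ proves the lemma. $\square$

## 5. Proof of Corollary 2.2

Assertion 1 follows from (2) and (P2).

Lemma 4.2 holds for every $\alpha\le1/4$. By (P1) and (7), if $c_j\ge a_j$ for $\nu<j<d$ and $c_d\ge a_d^+$, then $\alpha_d<\alpha$. Together with Theorem 2.1, this gives assertion 2.

For assertion 3, choose the $c_d$ in increasing order of $d$. The number $\alpha_d$ depends only on $c_{\nu+1},\dots,c_d$ and is continuous in $c_d$. It is at least $\alpha$ at $c_d=a_d$, and less than $\alpha$ at $c_d=a_d^+$. So it equals $\alpha$ at some point in between. Theorem 2.1 then gives $E=\alpha$. $\square$

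## 6. Proof of Theorem 2.3

Take $\tau=1$ and let $S=\sum_{i\notin J_0}X_i^2=d\{1+o_P(1)\}$. Recall that $a_j\sim2\log n/j$. By convexity, $\mu_1(b)^2/b$ increases with $b$.

**Assertion 1.** By Corollary 2.2, it is enough to show that $J_0\subset\widehat J$ with probability tending to one. With probability tending to one,

$$\max_{i\notin J_0}X_i^2\le2\log n,\qquad\min_{i\in J_0}X_i^2\ge(1+\gamma/2)^2\,2\log n.\tag{11}$$

Then $s_d=S$ and $y_{d+1}>c_{d+1}s_d$, which settles the local rule.

For the global rule, let $\bar y_h$ be the mean of $y_{d+1},\dots,y_{d+h}$. We need $\bar y_h>(S/h)(\kappa_{d+h}/\kappa_d-1)$ for $1\le h\le k$. The right-hand side is at most $\{1+o_P(1)\}\psi(h)$, where

$$\psi(h)=\frac dh\big\{(1+h/d)^{b_n\log n}-1\big\}$$

for some $b_n\to2$. The function $\psi$ is increasing, and $\psi(k)=\mu_1(b_n)^2$.

Choose $\omega>0$ such that $\psi(h)\le(1+\gamma/2)\,2\log n$ for $h\le\omega n/\log n$. These values of $h$ are covered by (11).

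Only $o_P(n/\log n)$ of the $|\varepsilon_i|$ exceed $(\log n)^{1/4}=o(\mu)$. Uniformly over the larger values of $h$, we therefore have

$$\bar y_h\ge\{1-o_P(1)\}\mu^2\ge\{1+\gamma/2-o_P(1)\}\psi(k),$$

which is enough.

**Assertion 2.** By Corollary 2.2(1), $c_j\ge a_j$. If $\widehat J=J_0$, then (P1) gives $\min_{J_0}X_i^2>a_{d+1}S=\{2+o_P(1)\}\log n$.

Let $\mu\le(1-\gamma)\mu_0$. We show that, with probability tending to one, some $i\in J_0$ has $|X_i|\le(1-\gamma/2)\sqrt{2\log n}$. This is clear if $\mu\le(1-2\gamma/3)\sqrt{2\log n}$. Otherwise, $t=\mu-(1-\gamma)\sqrt{2\log n}$ tends to infinity and is at most $(1-\gamma)\sqrt{2\log k}$. With probability tending to one, some $\varepsilon_i$ with $i\in J_0$ then lies in $[-t-1,-t]$. This proves the first claim.

For the second claim we may assume $\mu\to\infty$, by the first. If $\widehat J_{\rm gl}=J_0$, comparison with the empty model gives

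$$1+\{1+o_P(1)\}\frac{k\mu^2}d=\frac{s_n}S\ge\frac{\kappa_n}{\kappa_d}\ge\Big(\frac nd\Big)^{(2-\gamma/2)\log n}$$

for large $n$. This means that $\{1+o_P(1)\}\mu^2\ge\mu_1(2-\gamma/2)^2$. When $\mu\le\mu_1(2-\gamma)$, this event has vanishing probability. $\square$

## 7. Useful lemmas

For $j\ge3$, the density $f_j(x)=C_jx^{-1/2}(1-x)^{(j-3)/2}$ is decreasing, and $C_j\asymp\sqrt j$.

**Lemma 7.1.** *Let $j\ge3$ and $0<x<x'<1$, and put $u=(1-x')/(1-x)$.*

*(a) We have $(1-x)f_j(x)/p_j(x)\ge(j-1)/2$ and $p_j(x')\le u^{(j-1)/2}p_j(x)$. If $x\ge1/j$, then also $(1-x)f_j(x)/p_j(x)\le j$ and $p_j(x')\ge u^jp_j(x)$.*

*(b) We have $H_{j-1}(x/(1-x))\le H_j(x)$ and $H_{j+1}(x)\le(1+1/j)H_j(x)$.*

*(c) We have $jf_j(1-H_j)\le-H_j'\le jf_j$, and hence $H_j\le jp_j\le-\log(1-H_j)$.*

*Proof.* For (a), write

$$(1-x)f_j(x)=\int_x^1f_j(t)\Big(\frac{j-1}2+\frac{1-t}{2t}\Big)dt,$$

and integrate the resulting bounds on $f_j/p_j$.

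Let $U_j$ be the largest share of the first $j$ terms of an i.i.d. $\chi_1^2$ sequence. Then $1/U_j\le1/U_{j-1}+1$, which gives the first part of (b). The largest of the first $j+1$ terms is among the first $j$ with probability $j/(j+1)$, independently of $U_{j+1}$. On that event $U_{j+1}\le U_j$, which gives the second part.

Finally, $-H_j'(x)=jf_j(x)\{1-H_{j-1}(x/(1-x))\}$. With (b), this gives (c). $\square$

**Lemma 7.2.** *For large $n$, uniformly in $\alpha\in(0,1/4]$ and for indices in $[n/4,n]$, the following hold.*

*(a) $\alpha\le jp_j(x_j)\le1.16\,\alpha$, $\ x_j\asymp\theta/n$, and $(j-1)\log(1+a_j)=2\Lambda-\log\theta+O(1)$.*

*(b) $H_j\{a_j^+/(1+a_j^+)\}\le\alpha(1-1/n)$ and $x_{j+1}\le x_j+4/j^2$.*

*(c) $1/a_j\lesssim n/\Lambda$ and $1/a_{j+1}-1/a_j\lesssim1/\Lambda$.*

*Proof.* (a) The first bounds follow from Lemma 7.1(c). Since $x_j\ge1/j$, Lemma 7.1(a) gives $p_j(x_j)\asymp(jx_j)^{-1/2}(1+a_j)^{-(j-1)/2}$. Thus

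$$(j-1)\log(1+a_j)=2\Lambda-\log(jx_j)+O(1).$$

As $0\le\log(jx_j)\le\Lambda$, we get $\log(1+a_j)\asymp\Lambda/n$. Hence $x_j\asymp\theta/n$, and (a) follows. The first bound of (c) follows too.

(b) For $x\ge x_j$, Lemma 7.1 gives $-H_j'(x)/H_j(x)\ge3(j-1)/\{8(1-x)\}$. Therefore

$$H_j(x)\le\alpha\{(1-x)/(1-x_j)\}^{3(j-1)/8}.$$

At $x=a_j^+/(1+a_j^+)$, the ratio in braces equals $(1+x_j/n)^{-1}$. Since $jx_j\to\infty$, this proves the first bound. We also get $H_j(x_j+4/j^2)\le\alpha e^{-1/j}$, and Lemma 7.1(b) gives the second bound.

(c) Suppose first that $\Lambda>n$. By (a), $w_j=\log(1+a_j)$ satisfies $w_j\ge\Lambda/n$ and $|w_j-w_{j+1}|\lesssim\Lambda/n^2$. As $1/a_j=1/(e^{w_j}-1)$, the increment is $O(\Lambda n^{-2}e^{-\Lambda/n})=O(1/\Lambda)$.

Suppose now that $\Lambda\le n$. Then $\Delta=x_jf_j(x_j)\asymp\alpha\Lambda/n=o(1)$. Let $\xi$ be the ratio of the $(j+1)$-th variable to the sum of the first $j$. It is independent of $U_j$, and

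$$\mathrm E(j\xi)^2\le4,\qquad U_{j+1}\ge U_j/(1+\xi).$$

With $V=x_j(1+\xi)/(1+8/j)$, it follows that $H_{j+1}\{x_j/(1+8/j)\}\ge\mathrm E\,H_j(V)$. We bound $H_j(V)$ from below using Lemma 7.1(c) and the monotonicity of $f_j$.

- If $j\xi\le4$, which has probability at least $3/4$, then $x_j-V\ge2x_j/j$. So $H_j(V)\ge1-(1-\alpha)e^{-2\Delta}\ge\alpha+\Delta$.
- If $4<j\xi\le8$, then $H_j(V)\ge\alpha$.
- If $j\xi>8$, then $H_j(V)\ge\alpha-\Delta j\xi$. Moreover $\mathrm E(j\xi;\ j\xi>8)\le1/2$.

Hence $\mathrm E\,H_j(V)\ge\alpha$, and so $x_{j+1}\ge x_j/(1+8/j)$. We conclude that

$$\frac1{a_{j+1}}-\frac1{a_j}=\frac1{x_{j+1}}-\frac1{x_j}\le\frac8{jx_j}\lesssim\frac1\Lambda.\qquad\square$$
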